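# Minimax Rates for Primal-Dual Constrained Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Imposing moment constraints on a pretrained diffusion model comes down to finding Lagrange multipliers. The existing guarantee for training-free primal-dual sampling bounds the dual gap after $T$ exact score evaluations by a constant plus $O(T^{-1/2})$. This work determines the best guarantee that $T$ such evaluations allow. Suppose the constraints have $s$ derivatives and depend on $k$ linear features, where $k$ may be the ambient dimension, and let $\alpha$ be the quadratic growth constant of the dual. Up to logarithmic factors, the minimax dual gap is

$$\min\big\{T^{-1},\ T^{-1/2-s/k},\ \alpha^{-1}T^{-1-2s/k}\big\}.$$

Every instance has $\alpha>0$, so every instance is solved faster than the Monte Carlo rate $1/T$. The upper bound has no bias floor, assumes nothing about guidance accuracy, and also controls the law and the constraint violation of the generated sample. It requires neither training nor backpropagation. The lower bound holds even when the constraints are fully known and score Jacobians are free.

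## 1 Introduction

Requirements on the output of a generative model can often be written as bounds on expectations. The distribution closest to the model that meets them is an exponential tilt, whose parameters solve a finite-dimensional dual problem. Anonymous (2026) builds on this fact to propose Primal-Dual Constrained Diffusion Sampling (PD-CDS), which takes one dual ascent step per denoising step. The main theorem of that paper (Thm. 4.4) assumes exact scores and bounds the average dual gap after $T$ score evaluations by

$$C+O(T^{-1/2}),\qquad C=O\big(R(1+\varepsilon_h+\varepsilon_{\rm GD})\big).\tag{1}$$

Here, $R$ bounds the multipliers, while $\varepsilon_h$ and $\varepsilon_{\rm GD}$ are assumed bounds on the guidance and discretization errors.

The constant $C$ does not vanish as $T$ grows. The guarantees of Hadou et al. (2026), who train a multiplier-conditioned score, also end in a bias floor. Estimating the multipliers from $N$ unguided samples (Smith et al., 2025) avoids the floor, but gives the Monte Carlo gap of order $1/N$ and uses importance weights that can be exponential in $R$. These results leave open how small a gap $T$ score evaluations can buy.

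This work answers that question. It uses the score to integrate polynomials without sampling error (Sec. 3) and spends samples only on what a polynomial surrogate of the constraints misses. The resulting primal-dual method removes $C$ from (1). Its gap is $\tilde O(1/T)$ uniformly over the instances covered by (1), and $\tilde O(T^{-1-2s/k})$ on each of them (Thm. 4.1). These rates are optimal up to logarithms (Thm. 5.1). Changing the algorithm is necessary, since the floor of PD-CDS is real (Prop. 5.2). The results concern oracle complexity: they rely on exact scores, and their constants grow rapidly with $k$.

## 2 Preliminaries

### 2.1 Diffusion model

Let $X\sim\pi$ lie in the unit ball of $\mathbb R^d$. Let $p_t$ be the density of $X_t=\rho_tX+\sigma_t\xi$, where $\xi\sim\mathcal N(0,I)$, $\rho_t^2=\prod_{j\le t}(1-\beta_j)$, and $\sigma_t^2=1-\rho_t^2$. For $\theta\in\mathbb R^d$ and $c>0$, define

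$$\pi_{\theta,c}(dx)\propto e^{\theta^\top x-c\|x\|^2/2}\,\pi(dx),\qquad F_\pi(\theta,c)=\mathbb E_{\pi_{\theta,c}}[X].$$

Tweedie's identity reads $\sigma_t^2\nabla\log p_t(x)=\rho_tF_\pi(\rho_tx/\sigma_t^2,c_t)-x$, with $c_t=\rho_t^2/\sigma_t^2$. An exact score evaluation is therefore equivalent to an evaluation of $F_\pi$. We refer to it as a *call at level $c$*. Cost is measured in calls, and arithmetic is exact and free.

### 2.2 Guided diffusion

For a positive weight $w$, the law $\nu\propto w\pi$ has denoiser

$$F_\nu(\theta,c)=\frac{\mathbb E_{\pi_{\theta,c}}[Xw(X)]}{\mathbb E_{\pi_{\theta,c}}[w(X)]}.\tag{2}$$

Doob's guidance term is $(\rho_t/\sigma_t^2)(F_\nu-F_\pi)$. Once $F_\nu$ is available, accurate samples are cheap.

**Lemma 2.1.** *Let $\nu$ be supported in the unit ball and $\varepsilon\in(0,1/2)$. A reverse diffusion using $O((d+\log(1/\varepsilon))^7)$ evaluations of $F_\nu$, each accurate to $(\varepsilon/d)^{O(1)}$, returns a point $\hat X$ of the unit ball that can be coupled with $X\sim\nu$ so that $\mathbb P(\|\hat X-X\|>\varepsilon)\le\varepsilon$.*

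This is a crude form of the first-order rejection sampler of Chen et al. (2026). App. B.2 proves it in the form used here.

## 3 Constrained Sampling with Polynomial Weights

### 3.1 The constrained diffusion problem

Given $g:\mathbb R^d\to\mathbb R^m$, the target is

$$\mu^\star=\operatorname*{argmin}_\mu\ \mathrm{KL}(\mu\|\pi)\quad\text{subject to}\quad\mathbb E_\mu[g]\le0.\tag{PI}$$

Write $Z(\lambda)=\mathbb E_\pi[e^{-\lambda^\top g}]$ and $\mu^\lambda=e^{-\lambda^\top g}\pi/Z(\lambda)$. The dual function $D=-\log Z$ satisfies $\nabla D(\lambda)=\mathbb E_{\mu^\lambda}[g]$ and $\nabla^2D(\lambda)=-\mathrm{Cov}_{\mu^\lambda}(g)$. Let $\Lambda^\star$ be its set of maximizers over $\mathbb R^m_+$. For $\lambda^\star\in\Lambda^\star$, the first-order conditions give

$$\mu^\star=\mu^{\lambda^\star},\qquad\mathbb E_{\mu^\star}[g]\le0,\qquad(\lambda^\star)^\top\mathbb E_{\mu^\star}[g]=0.\tag{3}$$

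The *dual gap* is $\Gamma(\lambda)=D(\lambda^\star)-D(\lambda)$. We set $\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|\le R\}$ and $Q=[-1,1]^k$.

**Assumption 3.1.** The set $\Lambda^\star$ is nonempty and contained in $\Lambda$. Moreover, $g(x)=\varphi(Ax)$ for a known $A\in\mathbb R^{k\times d}$ with orthonormal rows and a function $\varphi\in C^s$, with $s\ge1$ an integer. On $Q$,

$$\|\varphi\|\le1,\qquad\|J_\varphi\|_{\rm op}\le L,\qquad\|\partial_i^s\varphi\|\le L\quad(i=1,\dots,k).$$

Every instance covered by (1) satisfies Ass. 3.1 with $s=1$, $k=d$, and $A=I$. Indeed, (1) assumes Slater's condition, $\|X\|\le R_X$, and $g\in C^1$ with $\|g\|\le G$ and $\|J_g\|_{\rm op}\le L_g$. Dividing $X$ by $R_X$ and $g$ by $G$ preserves dual gaps. It replaces $R$, $L_g$, and $c_t$ by $RG$, $L_gR_X/G$, and $R_X^2c_t$.

**Proposition 3.2.** *Under Ass. 3.1, there is an $\alpha\in(0,1]$ such that*

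$$\Gamma(\lambda)\ge\tfrac\alpha2\operatorname{dist}(\lambda,\Lambda^\star)^2\quad\text{for all }\lambda\in\Lambda.\tag{4}$$

This error bound is of a classical type (Luo & Tseng, 1993) and is proved in App. C.1. Thus, (4) only names a constant of the instance. The algorithm does not need to know it.

### 3.2 A computable Doob transform

Let $U=AX$. Throughout, the degree of a polynomial on $Q$ means its largest degree in any one variable. Derivatives of a denoiser are posterior cumulants (Dytso et al., 2023), so finite differences reveal posterior moments.

**Proposition 3.3.** *Fix an integer $r\ge1$ and any accuracy. For every $(\theta,c)$, one can compute $\mathbb E_{\pi_{\theta,c}}[U^a]$ and $\mathbb E_{\pi_{\theta,c}}[XU^a]$ to that accuracy, for all $a\in\{0,\dots,r\}^k$, from $(r+1)^k$ deterministic calls at level $c$.*

The proof is in App. C.2. In particular, if $w=P(U)$ for a polynomial $P$ of degree $r$ that is positive on $Q$, then (2) costs $(r+1)^k$ calls. Moments of $\pi$ itself are obtained by taking $\theta=0$ and $c$ small, since

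$$|d\pi_{0,c}/d\pi-1|\le c\quad\text{for }c\le1.\tag{5}$$

Next, let $\ell=\lceil R^2L^2\rceil+1$ and $N_0=(\ell+1)^k$. For $j\in\{0,\dots,\ell\}^k$, define the node $u^{(j)}=2j/\ell-\mathbf 1$ and the Bernstein polynomials

$$b_j(u)=\prod_{i=1}^k\binom\ell{j_i}\Big(\frac{1+u_i}2\Big)^{j_i}\Big(\frac{1-u_i}2\Big)^{\ell-j_i},\qquad P_\lambda=\sum_je^{-\lambda^\top\varphi(u^{(j)})}\,b_j.$$

**Proposition 3.4.** *Under Ass. 3.1, $4^{-k}\le P_\lambda e^{\lambda^\top\varphi}\le4^k$ on $Q$ for all $\lambda\in\Lambda$. Furthermore, for any $\zeta\in(0,1/10]$, $N_0$ calls produce a polynomial $K$ of degree at most $\ell$ such that $|\mathbb E_\pi K(U)-1|\le\zeta$, $(4N_0)^{-1}\le K\le8e^{2R}$ on $Q$, and*

$$\frac{e^{-\lambda^\top\varphi(u)}}{Z(\lambda)}\le\kappa K(u)\quad\text{for all }u\in Q,\ \lambda\in\Lambda,\qquad\kappa\triangleq4\cdot16^kN_0.\tag{6}$$

The proof is in App. C.3. By (6), one guided distribution $\nu\propto K(U)\pi$ serves as a proposal for all the $\mu^\lambda$, with importance weights polynomial in $R$.

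## 4 Primal-Dual Sampling with Score Quadrature

Define $W_\lambda(y)=e^{-\lambda^\top y}(1,y)\in\mathbb R^{1+m}$. Then

$$S(\lambda)\triangleq\mathbb E_\pi\big[W_\lambda(\varphi(U))\big]=Z(\lambda)\big(1,\nabla D(\lambda)\big).$$

Alg. 1 estimates $S$ on all of $\Lambda$ at once, after which dual steps cost no further calls.

**Dual update.** Let $\varphi_n$ be the tensor Chebyshev interpolant of $\varphi$ of degree $n$. Expanding the exponential and applying Prop. 3.3 gives a nearly exact value $\hat S_n(\lambda)$ of $S_n(\lambda)\triangleq\mathbb E_\pi[W_\lambda(\varphi_n(U))]$. Guided samples $\hat U_1,\dots,\hat U_N$ then account for the remainder:

$$\hat S(\lambda)=\hat S_n(\lambda)+\frac1N\sum_{i=1}^N\frac{W_\lambda(\varphi(\hat U_i))-W_\lambda(\varphi_n(\hat U_i))}{K(\hat U_i)}.\tag{7}$$

Write $\hat S=(\hat Z,\hat Y)\in\mathbb R\times\mathbb R^m$. The gradient estimate $\hat G$ is the projection of $\hat Y/\hat Z$ onto the unit ball if $\hat Z>0$, and zero otherwise. The same samples confine the ascent to the convex set

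$$\hat\Lambda=\Big\{\lambda\in\Lambda:\bar Z(\lambda)\le(1+4\Delta)\min_\Lambda\bar Z\Big\},\qquad\bar Z(\lambda)=\frac1N\sum_{i=1}^N\frac{e^{-\lambda^\top\varphi(\hat U_i)}}{K(\hat U_i)}.\tag{8}$$

This restriction secures the rate $1/T$ when the dual is nearly flat.

**Primal update.** Given $\hat\lambda$, we run the diffusion guided by $P_{\hat\lambda}$ and correct it by rejection. Prop. 3.4 keeps the acceptance probability above $16^{-k}$.

> **Algorithm 1** (parameters in App. D)
>
> 1. Form $\varphi_n$ and compute $\hat S_n$ from at most $T/3$ calls at one high noise level.
> 2. Build $K$. Draw $\hat X_1,\dots,\hat X_N$ from $\nu\propto K(U)\pi$ using Lemma 2.1, and set $\hat U_i=A\hat X_i$.
> 3. Form $\hat G$ and $\hat\Lambda$ from (7) and (8), and pick $\lambda_0\in\hat\Lambda$.
> 4. *Dual step.* Iterate $\lambda_{j+1}=\Pi_{\hat\Lambda}[\lambda_j+\hat G(\lambda_j)]$ and set $\hat\lambda=J^{-1}\sum_{j=1}^J\lambda_j$.
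> 5. *Primal step.* Draw $\hat X$ from the law proportional to $P_{\hat\lambda}(U)\pi$ using Lemma 2.1. Accept it with probability $e^{-\hat\lambda^\top g(\hat X)}/(4^kP_{\hat\lambda}(A\hat X))$, and otherwise repeat.
> 6. Return $\hat\lambda$ and $\hat X$.
>
> The *deterministic variant* runs only steps 1 and 4, with $\hat S=\hat S_n$, $\hat\Lambda=\Lambda$, and $\lambda_0=0$.

**Theoretical guarantee.** Let $\Theta=d+m+R+L$. We write $a\lesssim b$ if $a\le(C\Theta\log T)^Cb$ for some $C$ depending only on $k$ and $s$. Define

$$\mathcal R_T(\alpha)=\min\Big\{\frac1T,\ \frac1{T^{1/2+s/k}},\ \frac1{\alpha T^{1+2s/k}}\Big\},\qquad\mathcal R^{\det}_T(\alpha)=\min\Big\{\frac1{T^{s/k}},\ \frac1{\alpha T^{2s/k}}\Big\}.$$

**Theorem 4.1.** *Let Ass. 3.1 hold, let $\alpha\in(0,1]$ satisfy (4), and let $T\ge2$.*

*(a) Alg. 1 makes at most $T$ calls and $T$ evaluations of $g$. Its output satisfies*

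$$\mathbb E\,\mathrm{KL}(\mu^\star\|\mu^{\hat\lambda})\le\mathbb E\,\Gamma(\hat\lambda)\le\frac1J\sum_{j=1}^J\mathbb E\,\Gamma(\lambda_j)\lesssim\mathcal R_T(\alpha),$$

$$W_1\big(\mathrm{Law}(\hat X),\mu^\star\big)+\big\|[\mathbb E\,g(\hat X)]_+\big\|\lesssim\sqrt{\mathcal R_T(\alpha)},$$

*where $W_1$ is the Wasserstein distance.*

*(b) The deterministic variant makes at most $T$ calls, all at any one prescribed level $c\le T^{-s/k}$. It satisfies $\Gamma(\hat\lambda)\le J^{-1}\sum_{j=1}^J\Gamma(\lambda_j)\lesssim\mathcal R^{\det}_T(\alpha)$.*

The proof is in App. D. Neither $\varepsilon_h$ nor $\varepsilon_{\rm GD}$ appears in the hypotheses or in the bounds. With $s=1$ and $k=d$, part (a) replaces (1) by $\tilde O(1/T)$ uniformly and by $\tilde O(T^{-1-2/d})$ on each instance. Further structure improves the rate. For example, a $C^1$ constraint on mean brightness has $k=1$ and gap $\tilde O(T^{-3})$.

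Part (a) chooses its own noise levels, as in the oracle model of Moitra et al. (2026a). Part (b) works within the fixed schedule of (1). There, $\beta_t\ge\beta_{\min}>0$ makes $c_T$ exponentially small, so the top level alone suffices for large $T$.

## 5 Lower Bounds

An exact call depends on all of $\pi$ and returns infinitely many bits. Even so, the exponents of Thm. 4.1 cannot be improved.

**Theorem 5.1.** *For all $k,s\ge1$, there are $L_0,c_0>0$ with the following property. Let $d\ge k$, $T\ge2$, and $\alpha\in(0,1/25]$. There is a scalar constraint $g$ such that every randomized algorithm that knows $g$, makes at most $T$ adaptive calls at arbitrary levels, and returns $\hat\lambda\in\Lambda$ has*

$$\mathbb E\,\Gamma(\hat\lambda)\ge c_0\,\mathcal R_T(\alpha)\,(\log T)^{-2-2s/k}$$

*for some $\pi$ satisfying (4) and Ass. 3.1 with $R=2$ and $L=L_0$. For deterministic algorithms, the same statement holds with the bound $c_0\mathcal R_T^{\det}(\alpha)(\log T)^{-2s/k}$. Both bounds remain valid if each call also returns the Jacobian of the score.*

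The proof is in App. E.1. For a distribution on a grid, $T$ calls reveal $O(T)$ linear functionals of its weights. A counting argument yields one constraint that stays far from the span of these functionals, however the calls are chosen.

The last result shows that no sharper analysis of PD-CDS can make (1) tend to zero.

**Proposition 5.2.** *There is an instance with $d=m=1$ that satisfies the hypotheses of (1) and on which the iterates of PD-CDS obey*

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\Gamma(\lambda_t)=\Gamma(0)=\frac{\log2}3.$$

*This holds for all dual step sizes and all schedules with $0<\beta_{\min}\le\beta_t\le\beta_{\max}<1$.*

The proof is in App. E.2.

## 6 Conclusion

With exact scores, the multipliers of a constrained diffusion problem can be found without a bias floor and faster than by Monte Carlo. Thms. 4.1 and 5.1 identify the optimal dependence on $T$ and $\alpha$ up to logarithms, for both randomized and deterministic methods. They also show that score Jacobians cannot improve the exponents. Alg. 1 is not proposed as a practical sampler, because its high-order finite differences greatly amplify score errors. The optimal rate with inexact scores and the optimal dependence on $k$ are not settled here.

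# Appendix

## A Related work

**Distributionally constrained sampling.** Problem (PI) and the ascent scheme behind step 4 are taken from Anonymous (2026). Chamon et al. (2024) treat the Langevin setting, in which the target density is known up to a constant. Hadou et al. (2026) obtain $O(T^{-1/2})$ dual and KL bounds up to a floor. Smith et al. (2025) fit multipliers by importance sampling from the base model, which corresponds to minimizing $\bar Z$ in (8) with $K\equiv1$.

**Steering with exact scores.** Moitra et al. (2026a) note that shifting the input of the score implements a linear tilt. Moitra et al. (2026b) sample from convex low-dimensional tilts using an envelope and rejection, and step 5 follows that pattern. Manor & Michaeli (2024) extract posterior moments from derivatives of a denoiser. The weight $K$ is a polynomial form of umbrella sampling (Torrie & Valleau, 1977). The results of Secs. 2 and 3 serve here as tools. The contribution is the matching pair of Thms. 4.1 and 5.1.

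**Optimal integration.** The exponent $1/2+s/k$, and the idea of sampling only an approximation residual, go back to Bakhvalov (1959). Holzmüller & Bach (2023) study such rates for log-partition functions. In those works, the measure is known and the integrand is queried. In Thm. 5.1, the integrand is known and the measure is queried through its score. The analysis of (8) uses the standard variance-to-mean route to fast rates (Bartlett & Mendelson, 2006).

**Lower bounds.** Xun & Price (2026) bound the dimension dependence of sampling from approximate scores, whereas Thm. 5.1 concerns accuracy with exact scores. Its counting step follows Warren (1968) and Maiorov (1999). The observation that exponentials become polynomials on an integer grid is used by Bartlett & Williamson (1996).

## B Background

Auxiliary symbols are local to each proof.

### B.1 Classical facts

**(F1) Interpolation.** For $n>s$, $\sup_Q\|\varphi-\varphi_n\|\le\varepsilon_n\triangleq C_{k,s}Ln^{-s}(\log n)^k$. To see this, let $I_i$ be Chebyshev interpolation in coordinate $i$, an operator of norm $O(\log n)$. Write $\mathrm{Id}-I_1\cdots I_k=\sum_iI_1\cdots I_{i-1}(\mathrm{Id}-I_i)$ and apply Jackson's theorem to $v^\top\varphi$ for unit vectors $v$.

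**(F2) Markov's polynomial inequality.** If $P$ has degree $n$, then $\sup_Q|\partial_iP|\le n^2\sup_Q|P|$.

**(F3) Concentration.** Let $\bar Y$ be the mean of $N$ independent copies of $Y$. Each of the following holds with probability at least $1-2e^{-t}$.

- *Hoeffding.* If $|Y|\le b$, then $|\bar Y-\mathbb EY|\le b\sqrt{2t/N}$.
- *Bernstein.* If $|Y-\mathbb EY|\le b$, then $|\bar Y-\mathbb EY|\le\sqrt{2t\operatorname{Var}(Y)/N}+bt/N$.

**(F4) Hoffman (1952).** If $\mathcal S=\{\lambda\ge0:B\lambda=b\}$ is nonempty, there is a finite $C$ with $\operatorname{dist}(\lambda,\mathcal S)\le C\|B\lambda-b\|$ for all $\lambda\ge0$.

**(F5) Warren (1968); Pollack & Roy (1993).** A list of $M$ real polynomials of total degree at most $r$ in $p\le M$ variables realizes at most $(8erM/p)^p$ sign vectors in $\{-1,0,1\}^M$.

### B.2 Proof of Lemma 2.1

For a large absolute constant $C_1$, set

$$\eta=(\varepsilon/d)^{C_1},\quad r=3d+\log(1/\eta),\quad\gamma=\frac1{4r^4},\quad\sigma_i=\frac\varepsilon r(1+\gamma)^{i/2}.$$

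Let $I=O(r^4\log(r/\varepsilon))$ be the first index with $\sigma_I\ge1/\varepsilon$. A standard Gaussian vector $\xi$ has $\mathbb Ee^{2\|\xi\|}\le(2e^2)^d\le e^{3d}$, so $\mathbb P(\|\xi\|>r)\le\eta$. Let $p_\sigma$ be the density of $X+\sigma\xi$ with $X\sim\nu$. Its score is $(F_\nu(x/\sigma^2,\sigma^{-2})-x)/\sigma^2$.

*The chain.* Start from a centered Gaussian of variance $\sigma_I^2$ per coordinate. By Pinsker's inequality, it is within $\varepsilon/2$ of $p_{\sigma_I}$ in total variation (TV). Given $x$ at level $i+1$, write $\sigma=\sigma_i$. The exact reverse transition moves to $x+\sqrt\gamma\sigma\xi$, where $\xi$ has density proportional to $e^{w(\xi)}$ relative to the standard Gaussian, and

$$w(\xi)=\int_0^1\omega_t\,dt,\qquad\omega_t=\sqrt\gamma\,\sigma\,\xi^\top\nabla\log p_\sigma(x+t\sqrt\gamma\sigma\xi).$$

Let $\bar\omega_t$ be $\omega_t$ clipped to $[-1,1]$, and let $\bar w=\int_0^1\bar\omega_t\,dt$. One trial draws a standard Gaussian $\xi$, a count $B\sim\mathrm{Poisson}(2)$, and uniform times $t_1,\dots,t_B$. It accepts with probability $\prod_l(1+\bar\omega_{t_l})/2$. Given $\xi$, this has mean $e^{\bar w-1}\ge e^{-2}$. The first accepted $\xi$ therefore has relative density proportional to $e^{\bar w}$, and that density is at most $e^2$.

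*Clipping error.* Let $\Xi=(X-y)/\sigma$ under the posterior at $y$, and let $\Psi(y)=\mathbb Ee^{2\|\Xi\|}$. For $\|v\|\le1$, the posterior at $y+\sigma v$ is the tilt of this posterior by $e^{v^\top\Xi}$. Denote its expectation by $\mathbb E_v$. Jensen's inequality gives

$$e^{\mathbb E_v\|\Xi\|}\le\frac{\mathbb Ee^{2\|\Xi\|}}{\mathbb Ee^{-\|\Xi\|}}\le\Psi(y)^{3/2}.$$

Hence $\sigma\|\nabla\log p_\sigma(y+\sigma v)\|=\|\mathbb E_v\Xi-v\|\le1+\frac32\log\Psi(y)$.

Under the exact chain, $x=Y-\sqrt\gamma\sigma\xi'$ with $Y\sim p_\sigma$ and $\xi'$ standard Gaussian. Since $\mathbb E\Psi(Y)\le e^{3d}$, the event $\{\log\Psi(Y)\le r,\ \|\xi'\|\le r\}$ has probability at least $1-2\eta$. On this event, every $\xi$ with $\|\xi\|\le r$ gives a segment within distance $\sigma$ of $Y$. It follows that $|\omega_t|\le\sqrt\gamma\,r(1+\frac32r)\le1$ for all $t$.

Averaged over $x$, the set $\{w\ne\bar w\}$ thus has mass at most $2\eta$ under the exact transition and at most $3\eta$ under the standard Gaussian. The exact and clipped transitions agree conditionally on its complement. Their mean TV distance is therefore at most $(2+3e^2)\eta$, and these errors add over the $I$ steps.

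*Truncation and inexact evaluations.* Abort and return $0$ if a step needs more than $\lceil e^2r\rceil$ trials or a trial has $B>2r$. Each such event has probability at most $\eta$. An error of $\eta\sigma_0/r^2$ in $F_\nu$ changes the acceptance probability of a trial by at most $\eta\|\xi\|/r$, whose mean is at most $\eta$.

The final state is thus within $\varepsilon/2+O(rI\eta)$ in TV of $X+\sigma_0\xi$, and $\sigma_0\|\xi\|\le\varepsilon$ except with probability $\eta$. For $C_1$ large, the total failure probability is at most $\varepsilon$. Projecting onto the unit ball does not increase the distance to $X$. The number of evaluations is $O(r^2I)$. ∎

## C Proofs of Sec. 3

### C.1 Proof of Proposition 3.2

Fix $\lambda^\star\in\Lambda^\star$, and set $b=\mathbb E_{\mu^\star}[g]$ and $v=\lambda-\lambda^\star$. By (3) and Taylor's formula, every $\lambda\ge0$ satisfies

$$\Gamma(\lambda)=|b^\top\lambda|+\int_0^1(1-t)\operatorname{Var}_{\mu^{\lambda^\star+tv}}(v^\top g)\,dt.$$

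Let $P$ be the orthogonal projection onto the range of $\mathrm{Cov}_\pi(g)$. The integral vanishes when $Pv=0$. Hence the polyhedron $\{\lambda\ge0:Pv=0,\ b^\top\lambda=0\}$, which contains $\lambda^\star$, lies in $\Lambda^\star$.

On $\Lambda$, we have $d\mu^\lambda/d\pi\ge e^{-2R}$, so the integral is at least $a\|Pv\|^2$ for some $a>0$. By (F4) and $|b^\top\lambda|\le R$,

$$\operatorname{dist}(\lambda,\Lambda^\star)^2\le C^2\big(\|Pv\|^2+R|b^\top\lambda|\big)\le C^2(a^{-1}+R)\,\Gamma(\lambda).\qquad∎$$

### C.2 Proof of Proposition 3.3

Let $f(v)=F_\pi(\theta+A^\top v,c)$ and $p=kr+2$. Expectations are under $\pi_{\theta,c}$. Differentiating $\mathbb E[Xe^{v^\top U}]=\mathbb E[e^{v^\top U}]f(v)$ at $v=0$ gives

$$\mathbb E[XU^a]=\sum_{b\le a}\binom ab\,\mathbb E[U^b]\,\partial^{a-b}f(0).\tag{9}$$

Moreover, $\mathbb E[U^0]=1$, and $\mathbb E[U^b]=(A\,\mathbb E[XU^{b-e_i}])_i$ whenever $b_i\ge1$. By induction on $|a|$, all the moments are determined by the derivatives $\partial^af(0)$ with $a\in\{0,\dots,r\}^k$.

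For a unit vector $y$, $y^\top\partial^af(v)$ is a joint cumulant of $|a|+1$ variables with values in $[-1,1]$. The moment-cumulant formula bounds it by the number of ordered partitions of these variables, which is at most $p^p$ if $|a|<p$.

The forward difference quotient of order $a$ and step $h$ uses only points of $h\{0,\dots,r\}^k$. It is an average of $\partial^af(v)$ over points with $\|v\|_1\le h|a|$. Its error is therefore at most $\eta=p^{p+1}h$. Take $h$ small enough that $\eta\le1$.

Insert these quotients into (9). Let $E_l$ be the largest resulting error in $\mathbb E[XU^a]$ over $|a|\le l$, with $E_{-1}=0$. Then $E_l\le2^p(\eta+(p^p+1)E_{l-1})$, so every error is at most $(4p)^{p^2}\eta$. This bound does not depend on $\pi$, $\theta$, or $c$, and it tends to zero with $h$. ∎

### C.3 Proof of Proposition 3.4

Fix $u\in Q$, and let $V=u^{(j)}$ with probability $b_j(u)$. Then $P_\lambda(u)=\mathbb Ee^{-\lambda^\top\varphi(V)}$. The coordinates $V_i$ are independent, and each is an average of $\ell$ independent signs with mean $u_i$. Hoeffding's lemma gives

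$$\mathbb Ee^{RL\|V-u\|_1}\le\big(2e^{R^2L^2/(2\ell)}\big)^k\le4^k.$$

By Jensen's inequality, $\mathbb Ee^{-RL\|V-u\|_1}\ge4^{-k}$. The first claim follows because $\lambda^\top\varphi$ is $RL$-Lipschitz.

Let $p_j=\mathbb E_\pi b_j(U)$. By Prop. 3.3 and (5), $N_0$ calls give all the $p_j$ to any accuracy. We can therefore choose numbers $\hat p_j$ with

$$p_j+\tfrac12e^{-2R}\le\hat p_j\le p_j+e^{-2R}.$$

Set $K_0=\sum_jb_j/\hat p_j$. Since $\sum_jb_j=1$, we have $\frac12\le K_0\le2e^{2R}$. Also, $z_0\triangleq\mathbb E_\pi K_0=\sum_jp_j/\hat p_j$ lies in $[\frac12,N_0]$. With the accuracy chosen high enough, the same calls give $\hat z$ such that $|z_0/\hat z-1|\le\zeta$. In particular, $\hat z\in[\frac14,2N_0]$. Thus $K=K_0/\hat z$ has the stated mean and range.

Finally, $Z(\lambda)\ge e^{-R}$ implies

$$e^{-\lambda^\top\varphi(u^{(j)})}\hat p_j\le\mathbb E_\pi P_\lambda+e^{-R}\le2\cdot4^kZ(\lambda).$$

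Consequently, $e^{-\lambda^\top\varphi}\le4^kP_\lambda\le2\cdot16^kZ(\lambda)K_0\le\kappa Z(\lambda)K$. ∎

## D Proofs of Sec. 4

With $C_2=C_2(k,s)$ large, the parameters of Alg. 1 are

$$\zeta=T^{-2-2s/k},\qquad q=\lceil20R+\log(3/\zeta)\rceil,\qquad n=\Big\lfloor\frac{(T/3)^{1/k}}{q+2}\Big\rfloor,\qquad J=\lceil1/\zeta\rceil,$$

$$H=(Te^\Theta)^{C_2},\qquad t=\log\frac{2(m+3)}\zeta+m\log\Big(1+\frac{2RH}\zeta\Big),\qquad\Delta=\frac{22\kappa t}N+5\zeta.$$

In part (a), step 1 uses level $c=\zeta$. Lemma 2.1 is run with $\varepsilon=\zeta/(TH)$. By Prop. 3.3, one guided sample then costs $O(N_0(d+\log(1/\varepsilon))^7)\lesssim1$ calls. Let $N$ be the number of samples that $T/3$ calls pay for. Step 5 stops and returns $0$ after $\lceil16^k\log(1/\zeta)\rceil$ rejections.

Fix a large $C_0=C_0(k,s)$. If $T\le(C_0\Theta\log T)^{C_0}$, the algorithm sets all iterates and outputs to zero. Thm. 4.1 then holds trivially, because $\Gamma\le2R$ on $\Lambda$ and both rates are at least $T^{-1-2s/k}$. For larger $T$,

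$$\varepsilon_n\lesssim T^{-s/k},\qquad\kappa\lesssim1,\qquad t\lesssim1,\qquad T\lesssim N,\qquad\Delta\lesssim1/T.\tag{10}$$

Taking $C_0$ large enough, we may thus assume that $n>s$, $(1+R)\varepsilon_n\le1$, $\zeta\le10^{-2}$, and $\kappa t/N\le10^{-3}$. We may also assume that building $K$ and running step 5 together use at most $T/3$ calls and $T/3$ evaluations of $g$. Step 1 and the $N$ samples each use at most as many, so the budget is respected.

### D.1 Preliminary lemmas

**Lemma D.1.** *If $\|\hat S(\lambda)-S(\lambda)\|\le\tau Z(\lambda)$, then $\|\hat G(\lambda)-\nabla D(\lambda)\|\le4\tau$.*

*Proof.* Both vectors lie in the unit ball, which settles the case $\tau>1/2$. Otherwise $\hat Z\ge Z/2$, and

$$\frac{\hat Y}{\hat Z}-\nabla D=\frac{(\hat Y-Z\nabla D)-(\hat Z-Z)\nabla D}{\hat Z}$$

has norm at most $4\tau$. The projection does not increase this distance. ∎

**Lemma D.2.** *Let $\hat\Lambda$ be closed and convex with $\Lambda^\star\subseteq\hat\Lambda\subseteq\Lambda$. If $\sup_\Lambda\|\hat G-\nabla D\|\le\delta$, then*

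$$\frac1J\sum_{j=1}^J\Gamma(\lambda_j)\le\frac{4R^2}J+\min\Big\{2R\delta+\delta^2,\ \frac{3\delta^2}\alpha\Big\}.$$

*Proof.* Let $r_j=\operatorname{dist}(\lambda_j,\Lambda^\star)$, attained at $y\in\Lambda^\star$. Let $r'=\|y-\lambda_{j+1}\|$, so that $r'\ge r_{j+1}$. Since $D$ is concave and $\nabla D$ is 1-Lipschitz,

$$\Gamma(\lambda_{j+1})\le\nabla D(\lambda_j)^\top(y-\lambda_{j+1})+\tfrac12\|\lambda_{j+1}-\lambda_j\|^2.$$

The optimality condition of the projection gives

$$\hat G(\lambda_j)^\top(y-\lambda_{j+1})\le(\lambda_{j+1}-\lambda_j)^\top(y-\lambda_{j+1})=\tfrac12\big(r_j^2-r'^2-\|\lambda_{j+1}-\lambda_j\|^2\big).$$

Hence $\Gamma(\lambda_{j+1})\le\frac12r_j^2+f(r')$, where $f(r)=\delta r-r^2/2$. The function $f$ is nonnegative on $[0,\delta]$, decreasing afterwards, and at most $\delta^2/2$. So $f(r')\le f(r_{j+1})+\delta^2/2$, and

$$\Gamma(\lambda_{j+1})\le\tfrac12(r_j^2-r_{j+1}^2)+\delta r_{j+1}+\tfrac12\delta^2.$$

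Now sum over $j$, using $r_0\le2R$. The first bound follows from $r_{j+1}\le2R$. The second follows from $\delta r_{j+1}\le\frac12\Gamma(\lambda_{j+1})+\delta^2/\alpha$, which is a consequence of (4), and from $\alpha\le1$. ∎

### D.2 Proof of the main theorem

The proof uses Props. D.3 and D.4 below. In both parts, convexity of $\Gamma$ bounds $\Gamma(\hat\lambda)$ by the average gap.

*Part (b).* Prop. D.3 gives $\|\hat S_n-S\|\le(2\zeta+8c+6(1+R)\varepsilon_n)Z$ on $\Lambda$. By Lemma D.1 and (10), Lemma D.2 applies with $\delta\lesssim T^{-s/k}$. This yields the bound $\mathcal R^{\det}_T(\alpha)$.

*Part (a), dual bound.* On the event of Prop. D.4, Lemmas D.1 and D.2 apply with $\delta\lesssim T^{-1/2-s/k}$. This gives the second and third terms of $\mathcal R_T(\alpha)$. On the same event, every iterate has $\Gamma(\lambda_j)\le18\Delta\lesssim1/T$, which gives the first term. The complementary event contributes at most $4R\zeta$ to the expectation, and $\zeta\le\mathcal R_T(\alpha)$.

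*Part (a), primal bounds.* By (3), every $\lambda\ge0$ satisfies

$$\mathrm{KL}(\mu^\star\|\mu^\lambda)=\Gamma(\lambda)+\lambda^\top\mathbb E_{\mu^\star}[g]\le\Gamma(\lambda).$$

Condition on $\hat\lambda$. With exact proposals and unlimited trials, step 5 returns a draw from $\mu^{\hat\lambda}$. Its acceptance probability lies in $[16^{-k},1]$ by Prop. 3.4, so the trial limit is exceeded with probability at most $\zeta$.

The acceptance probability is also $H$-Lipschitz, by (F2) and $e^{-R}\le P_{\hat\lambda}\le e^R$. Couple each implemented trial with an exact one, using the same uniform variable for acceptance. The two proposals are within $\varepsilon$ and the two decisions agree, except with probability $(1+H)\varepsilon\le2\zeta/T$. There are at most $T$ trials. Hence $\hat X$ is within $\varepsilon$ of a draw from $\mu^{\hat\lambda}$, except with probability $3\zeta$.

The unit ball has diameter 2, so Pinsker's and Jensen's inequalities give

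$$W_1(\mathrm{Law}(\hat X),\mu^\star)\le7\zeta+\sqrt{2\,\mathbb E\,\Gamma(\hat\lambda)}.$$

Since $g$ is $L$-Lipschitz on the ball and $\mathbb E_{\mu^\star}[g]\le0$, the constraint violation is at most $L$ times this distance. ∎

### D.3 Control of the quadrature term

**Proposition D.3.** *For all $\lambda\in\Lambda$ and $u\in Q$,*

$$\|W_\lambda(\varphi(u))-W_\lambda(\varphi_n(u))\|\le6(1+R)\varepsilon_n\,e^{-\lambda^\top\varphi(u)}.\tag{11}$$

*Moreover, $T/3$ deterministic calls at any level $c\le1$ give a function $\hat S_n$ with $\|\hat S_n-S_n\|\le(2\zeta+8c)Z$ on $\Lambda$.*

*Proof.* We have $\|\varphi_n\|\le2$ and $\|(1,\varphi_n)\|\le3$. Since $R\varepsilon_n\le1$, also $|e^{-\lambda^\top(\varphi_n-\varphi)}-1|\le2R\varepsilon_n$. The left side of (11) is therefore at most $(6R\varepsilon_n+\varepsilon_n)e^{-\lambda^\top\varphi}$.

In $W_\lambda(\varphi_n)$, replace the exponential by its Taylor polynomial of order $q$. Since $|\lambda^\top\varphi_n|\le2R$, the error is at most

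$$3e^{2R}\Big(\frac{2eR}{q+1}\Big)^{q+1}\le3e^{2R-q}\le\zeta e^{-R}\le\zeta Z(\lambda).$$

The result is a polynomial in $u$ of degree at most $n(q+1)$. Its coefficients are known and bounded uniformly over $\lambda\in\Lambda$. By Prop. 3.3, $(n(q+1)+1)^k\le T/3$ calls give its mean under $\pi_{0,c}$ to within $\zeta e^{-R}$, for all $\lambda\in\Lambda$ at once. Call this value $\hat S_n(\lambda)$.

Finally, (11) implies $\|W_\lambda(\varphi_n)\|\le8e^{-\lambda^\top\varphi}$. By (5), passing from $\pi_{0,c}$ to $\pi$ costs at most $8cZ(\lambda)$. ∎

### D.4 Control of the sampled terms

**Proposition D.4.** *With probability at least $1-2\zeta$,*

$$\sup_{\lambda\in\Lambda}\frac{\|\hat S(\lambda)-S(\lambda)\|}{Z(\lambda)}\lesssim T^{-1/2-s/k}\qquad\text{and}\qquad\Lambda^\star\subseteq\hat\Lambda\subseteq\{\Gamma\le18\Delta\}.$$

*Proof.* Fix $\lambda^\star\in\Lambda^\star$. Set $Z^\star=Z(\lambda^\star)$ and $z=\mathbb E_\pi K(U)\in[1-\zeta,1+\zeta]$. Define

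$$\Phi_\lambda=\frac{W_\lambda(\varphi)-W_\lambda(\varphi_n)}{KZ(\lambda)},\qquad\psi_\lambda=\frac{e^{-\lambda^\top\varphi}}{KZ^\star},\qquad x_\lambda=\frac{Z(\lambda)}{Z^\star}-1\ge0.$$

**Reduction to exact samples and a net.** By (F2) and the range of $K$, each factor in these functions has sup norm and Lipschitz constant at most $(Te^\Theta)^{O(1)}$ on $\Lambda\times Q$. For $C_2$ large, all three functions are thus $H$-Lipschitz.

By Lemma 2.1, there are independent exact draws $U_i$ of $U$ under $\nu$ such that $\max_i\|\hat U_i-U_i\|\le\varepsilon$, except with probability $N\varepsilon\le\zeta$. Replacing $\hat U_i$ by $U_i$ then changes each empirical mean of $\Phi_\lambda$ or $\psi_\lambda$ by at most $\zeta$.

Take a $(\zeta/H)$-net of $\Lambda$ with at most $(1+2RH/\zeta)^m$ points. Below, (F3) is applied at most $m+3$ times per net point. By the choice of $t$, all these bounds hold together except with probability $\zeta$.

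**Gradient estimate.** By (6) and (11), $\|\Phi_\lambda\|\le b\triangleq6(1+R)\varepsilon_n\kappa$. Its mean is $\mathbb E_\nu\Phi_\lambda=(S-S_n)/(zZ)$. This is within $12\zeta$ of $(S-S_n)/Z$, because $\|S-S_n\|\le6Z$.

Apply Hoeffding's inequality to each coordinate of $\Phi_\lambda$. The net and the coupling add $3\zeta$, and Prop. D.3 adds $10\zeta$. Hence

$$\sup_\Lambda\frac{\|\hat S-S\|}Z\le b\sqrt{\frac{2(m+1)t}N}+25\zeta\lesssim T^{-1/2-s/k}.$$

**Localization.** Write $x=x_\lambda$, $Y=\psi_\lambda-\psi_{\lambda^\star}$, and $\omega=\kappa t/N$. Then $\mathbb E_\nu Y=x/z$. By (6), both $\psi_\lambda$ and $\psi_{\lambda^\star}$ lie in $[0,\kappa(1+x)]$. Since $Z^\star$ is the minimum of $Z$ on $\Lambda$,

$$\mathbb E_\nu\big(\sqrt{\psi_\lambda}-\sqrt{\psi_{\lambda^\star}}\big)^2=\frac{Z(\lambda)+Z^\star-2Z\big(\frac{\lambda+\lambda^\star}2\big)}{zZ^\star}\le\frac xz.$$

It follows that $\mathbb E_\nu Y^2\le4\kappa(1+x)x/z\le5\kappa x(1+x)$. At each net point, Bernstein's inequality gives

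$$|\bar Y-x/z|\le\sqrt{10x(1+x)\omega}+2(1+x)\omega\le\frac x8+22(1+x)\omega\le\frac x4+22\omega.$$

The net and the coupling add at most $5\zeta$. Therefore, for all $\lambda\in\Lambda$,

$$\frac{x_\lambda}2-\Delta\le\frac{\bar Z(\lambda)-\bar Z(\lambda^\star)}{Z^\star}\le2x_\lambda+\Delta.\tag{12}$$

The variable $\psi_{\lambda^\star}\in[0,\kappa]$ has mean $1/z$ and variance at most $\kappa/z$. Bernstein's inequality thus gives $\bar Z(\lambda^\star)/Z^\star\in[\frac34,2]$. Together with (12) and $\Delta\le\frac14$, this shows that $\min_\Lambda\bar Z\in[Z^\star/2,2Z^\star]$.

If $\lambda\in\Lambda^\star$, then $x_\lambda=0$, and (12) gives $\bar Z(\lambda)-\min\bar Z\le2\Delta Z^\star\le4\Delta\min\bar Z$. So $\lambda\in\hat\Lambda$.

If $\lambda\in\hat\Lambda$, then $\bar Z(\lambda)-\bar Z(\lambda^\star)\le8\Delta Z^\star$, and (12) gives $x_\lambda\le18\Delta$. So $\Gamma(\lambda)=\log(1+x_\lambda)\le18\Delta$. ∎

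## E Proofs of Sec. 5

### E.1 Proof of Theorem 5.1

All distributions below live on the first $k$ coordinates, and $A$ is the projection onto them. The other coordinates of a call carry no information, so we work in $\mathbb R^k$. Positive constants denoted $c'$ depend only on $k$ and $s$.

For $C_3=C_3(k)$ large, let $n$ be the least integer with $M\triangleq n^k\ge C_3T\log T$. Consider the grid $x_j=j/(2\sqrt k\,n)$, for $j\in\{1,\dots,n\}^k$. It lies in the ball of radius $1/2$.

**A sign vector that calls cannot approximate.** Given calls $(\theta_t,c_t)_{t\le T}$, let $E\subseteq\mathbb R^M$ be the subspace of vectors of the form

$$v_j=b_0+\sum_{t=1}^Tp_t(j)\,e^{\theta_t^\top x_j-c_t\|x_j\|^2/2},\tag{13}$$

where $b_0\in\mathbb R$ and the $p_t$ are polynomials of total degree at most 2.

**Lemma E.1.** *There is an $\varepsilon\in\{\pm1\}^M$ with $|\sum_j\varepsilon_j|\le2\sqrt M$ such that, for every choice of calls and every $v\in E$, both $\|\varepsilon-v\|_1$ and $\|\varepsilon-v\|_2^2$ are at least $M/4$.*

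*Proof.* Each exponential in (13) equals $y_{t,0}^{\|j\|^2}\prod_iy_{t,i}^{j_i}$ for some numbers $y_{t,0},\dots,y_{t,k}$ that do not depend on $j$. Treat these numbers, $b_0$, and the coefficients of the $p_t$ as variables. Each $v_j$ is then a polynomial of total degree at most $3kM^2$ in $p=O_k(T)$ variables. By (F5), the vectors (13), over all choices of calls, have at most $(24ekM^3)^p$ sign vectors. For $C_3$ large, this number is at most $\frac12e^{M/8}$.

Draw $\varepsilon$ uniformly. By Hoeffding's inequality, it differs from a fixed sign vector in fewer than $M/4$ places with probability at most $e^{-M/8}$. By Chebyshev's inequality, $|\sum_j\varepsilon_j|>2\sqrt M$ with probability at most $1/4$. Some $\varepsilon$ therefore avoids all these events. Finally, $|\varepsilon_j-v_j|\ge1$ whenever $\varepsilon_j\ne\operatorname{sgn}v_j$. ∎

**The instances.** Let $a=n^{-s}/100$, and let $\gamma\in[a,1]$ with $\gamma^2\ge25\alpha$ be chosen below. Take a smooth $\chi:\mathbb R^k\to[0,1]$ with $\chi(0)=1$, supported in the ball of radius $1/4$. Define

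$$g(x)=\gamma\chi(x-e_1)-\gamma\chi(x+e_1)+a\sum_j\varepsilon_j\,\chi\big(2\sqrt k\,n(x-x_j)\big).$$

The bumps have disjoint supports. Hence $|g|\le1$, and the derivatives of $g$ up to order $s$ are bounded by some $L_0(k,s)$.

For weights $w\in\mathbb R^M$, set

$$\pi_w\propto e^\gamma\delta_{e_1}+e^{-\gamma}\delta_{-e_1}+\sum_jw_j\delta_{x_j},\qquad B=\sum_jw_j,\qquad V=\sum_j\varepsilon_jw_j.$$

Call $w$ *admissible* if $w\in[0,2/M]^M$ and $a|V|\le\gamma^2/2$. Slater's condition holds with $\delta_{-e_1}$. Up to a factor independent of $\lambda$, the partition function is

$$\tilde Z(\lambda)=2\cosh(\gamma(\lambda-1))+B\cosh(a\lambda)-V\sinh(a\lambda).$$

For admissible $w$, it is strictly convex, with

$$\tilde Z'(0)\le-2\gamma^2+\tfrac12\gamma^2<0,\qquad\tilde Z'(2)\ge2\gamma^2-\tfrac12\gamma^2\cosh2>0.$$

The multiplier $\lambda^\star(B,V)$ is therefore unique and lies in $(0,2)$.

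On $[0,2]$, we have $\tilde Z\le2\cosh1+2e^2\le18$. Each of the points $\pm e_1$ thus has $\mu^\lambda$-mass at least $e^{-1}/18\ge1/50$, so $\operatorname{Var}_{\mu^\lambda}(g)\ge\gamma^2/25$. This gives

$$\Gamma(\lambda)\ge\frac{\gamma^2}{50}(\lambda-\lambda^\star)^2\quad\text{on }[0,2],\tag{14}$$

which implies (4). Next, $|g|\le\gamma$ gives $\tilde Z''\le18\gamma^2$ on $[0,2]$. Changing $V$ to $V'$ changes $\tilde Z'$ by at least $a|V-V'|$ at every point. Hence two admissible weight vectors with the same $B$ satisfy

$$|\lambda^\star(B,V)-\lambda^\star(B,V')|\ge\frac{a|V-V'|}{18\gamma^2}.\tag{15}$$

**Information in the calls.** A score and its Jacobian are determined by the mean and covariance of $\pi_{\theta,c}$. These depend on $w$ only through the sums $\sum_jw_jp(j)e^{\theta^\top x_j-c\|x_j\|^2/2}$, with $p$ of total degree at most 2. We reveal these sums after each call, and we reveal $B$ at the start. The algorithm then learns exactly the functionals $v^\top w$ for $v\in E$.

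**Deterministic algorithms.** Take $\gamma^2=\max\{25\alpha,2a\}$. Run the algorithm on $w=\mathbf 1/M$, and let $E$ be the subspace of its calls. By Lemma E.1 and $\ell_1$–$\ell_\infty$ duality, there is an $h\perp E$ with $\|h\|_\infty\le1$ and $\varepsilon^\top h\ge M/4$.

The weights $w'=(\mathbf 1+h)/M$ produce the same answers as $w$, and hence the same output. Both vectors have $B=1$ and $|V|\le1$, so both are admissible. Their values of $V$ differ by at least $1/4$. By (14) and (15), on one of them

$$\Gamma(\hat\lambda)\ge\frac{\gamma^2}{50}\Big(\frac a{144\gamma^2}\Big)^2\ge c'\min\Big\{a,\frac{a^2}\alpha\Big\}.$$

Since $a\asymp(T\log T)^{-s/k}$, this is the claimed bound.

**Randomized algorithms.** Take $\gamma^2=\max\{25\alpha,\ a^2,\ 8a/\sqrt M\}$. Draw

$$w=\frac{\mathbf 1+b\xi}M,\qquad\xi\sim\mathcal N(0,I_M),\qquad b=(2\log(20M))^{-1/2}.$$

We have $\|b\xi\|_\infty\le1$ except with probability $0.1$, and $|\varepsilon^\top\xi|\le2\sqrt M$ except with probability $0.05$. When both hold, $|V|\le4/\sqrt M$ and $w$ is admissible. Extend the algorithm arbitrarily, within $T$ calls, to transcripts that no admissible $w$ produces.

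Fix the algorithm's random seed. Each revealed functional is chosen from earlier answers. By induction on the calls, the conditional law of $\xi$ given the transcript is Gaussian, with covariance equal to the projection onto $E^\perp$. By Lemma E.1, $V$ is then conditionally Gaussian with standard deviation

$$\frac bM\operatorname{dist}(\varepsilon,E)\ge\tau\triangleq\frac b{2\sqrt M}.$$

The transcript fixes $B$ and $\hat\lambda$. By (15), the admissible values of $V$ for which $|\lambda^\star-\hat\lambda|\le a\tau/(36\gamma^2)$ lie in an interval of length $\tau$. This interval has conditional probability at most $(2\pi)^{-1/2}<0.4$.

With probability at least $0.45$, $w$ is therefore admissible and, by (14),

$$\Gamma(\hat\lambda)\ge\frac{\gamma^2}{50}\Big(\frac{a\tau}{36\gamma^2}\Big)^2\ge\frac{c'}{\log M}\min\Big\{\frac1M,\ \frac a{\sqrt M},\ \frac{a^2}{\alpha M}\Big\}.$$

Averaging over the seed and over $w$ shows that some admissible $w$ has expected gap at least $0.45$ times this quantity. Substituting $M\asymp T\log T$ and $a\asymp M^{-s/k}$ completes the proof. ∎

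### E.2 Proof of Proposition 5.2

Let $\pi$ be uniform on $\{-1,0,1\}$. Let $g(x)=x^2-\frac13$ on $[-1,1]$, extended to a $C^1$ function with $|g|\le1$ and bounded derivative. Slater's condition holds with $\delta_0$. Direct calculation gives $\lambda^\star=\log4$ and $\Gamma(0)=\frac13\log2$. Take $R=4$.

*The hypotheses of (1) hold.* We need $\varepsilon_h$ and $\varepsilon_{\rm GD}$ to be finite uniformly in $T$. The exact guidance is $\rho_t/\sigma_t^2$ times a difference of posterior means, so it is bounded by $2/\beta_{\min}$. The guidance of PD-CDS is bounded by $R\sup|g'|$. This bounds $\varepsilon_h$.

For $t\ge2$, the exact tilted reverse kernel is a mixture of Gaussians with variance $\beta_t\sigma_{t-1}^2/\sigma_t^2\in[\beta_{\min}\beta_t,\beta_t]$. Their means lie within 2 of the mean of the mixture. The Gaussian kernel it is compared with has that same mean and variance $\beta_t$. Convexity of KL then bounds $\varepsilon_{\rm GD}$.

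*The multiplier stays at zero.* PD-CDS starts from $\lambda_T=0$. Whenever $\lambda_t=0$, its update is $\lambda_{t-1}=\Pi_\Lambda[\eta_tg(\hat x_t)]$, where $\hat x_t=F_\pi(\rho_tX_t/\sigma_t^2,c_t)$ and $X_t$ is its current state. The map $F_\pi(\cdot,c)$ is odd, and its derivative is a variance bounded by 1. Hence

$$|\hat x_t|\le\beta_{\min}^{-1}(1-\beta_{\min})^{t/2}|X_t|.$$

Lemma D.3 of Anonymous (2026) states that, for such schedules, $\max_{1\le t\le T}\mathbb E|X_t|$ is bounded independently of $T$ and of the step size. By Markov's inequality and a union bound, with probability tending to one, $|\hat x_t|\le\frac12$ for all $t\ge\sqrt T$.

On this event, $g(\hat x_t)<0$ at all these times, so $\lambda_t=0$ for all $t\ge\sqrt T$ by induction. Since $\Gamma$ is bounded on $\Lambda$, the average expected gap tends to $\Gamma(0)$. ∎
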